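# UNIS: Relevant and Diverse Subset Selection without a Final Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods for relevant and diverse selection pick candidates in each of $l$ parts of the data, then choose $k$ items from the pool. Nguyen and Kan identify this final selection as the bottleneck, and their method MUSS shrinks the pool by pruning clusters. We ask what is lost if the step is removed, so that each part picks $k'=k/l$ items and the union is the answer.

For Euclidean, cosine and all other negative-type distances, the best possible ratio is $1-\sqrt{(1-1/l)/(2\pi k')}\pm O(1/k')$. Random partitioning attains it, and no clustering improves on it. As a consequence, a $(1-\gamma)$-approximation takes $O(n\gamma^{-2}\log(2/\gamma))$ distance evaluations, independently of $k$ and the dimension. We also determine what a final selection can add under random partitioning. It reduces the loss to $\Theta(l/k)$ and no further, however large the pool, and adjusting the quotas of the parts already achieves this. In general metrics, the best ratio without a final selection tends to $1/2$, and two items per part give $0.41$.

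## 1 Introduction

**Relevant and diverse selection** asks for $k$ of $n$ items that maximize total quality plus the sum of pairwise distances. On large data, the items are split into parts, each part nominates candidates, and one machine selects from the pooled candidates.

**The final selection** is the expensive serial step. MUSS [Nguyen and Kan, 2025] reduces its cost by discarding whole clusters and by taking only $k'<k$ items from each remaining cluster. Much of the reported speedup comes from the second device, with $k'=50$ for $k=500$. The analysis of MUSS, however, lets each cluster return $k$ items.

**Existing guarantees** for general distances also use at least $k$ candidates per part. The method DGDS has ratio $1/31$ [Ghadiri and Schmidt, 2019], which Nguyen and Kan improve to $1/16$ for additive quality. For diversity alone, Zadeh et al. [2017] obtain $1/4$. Small nominations look risky: diversity depends on pairs, and almost every pair in the output joins two parts that never see each other. Appendix A gives more background.

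**In this paper** we take the shrinking of the pool to its limit and ask *whether the final selection is needed at all, and what exactly it contributes*. Our results are the following.

- For negative-type distances, we find the optimal ratio without a final selection, up to an additive $5/k'$. It is the ratio of plain top-$k$ retrieval from unmerged shards, so to first order diversity costs nothing (Theorem 5).
- We obtain a linear-time approximation scheme (Corollary 6). The fastest previous scheme we know for these distances takes $O(nk^2\log k)$ time [Cevallos et al., 2017].
- With an arbitrary final selection, the optimal loss is $\Theta(\min\{1,l/k\})$. The lower bound holds in Euclidean space for pools of any fixed size (Theorem 7).
- In general metrics, the optimal ratio without a final selection tends to $1/2$ as $k'$ and $l$ grow (Theorem 8).

**Table 1.** Guarantees. Ours hold in expectation. The quantity $\varepsilon\le 1/\sqrt{2\pi k'}$ is defined in (2).

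| Method | Distance | Central step | Ratio | No such scheme beats |
|---|---|---|---|---|
| DGDS | metric | greedy on $lk$ items | $1/16$ | |
| Zadeh et al. (no quality) | metric | greedy on $lk$ items | $1/4$ | |
| UNIS, $k'=2$ | metric | none | $0.41$ | $\frac12+\frac1{2l}$ |
| UNIS | metric | none | $\frac12(1-\varepsilon-\frac1{k'})$ | $\frac12+\frac1{2l}$ |
| UNIS | negative type | none | $1-\varepsilon-\frac5{k'}$ | $1-\varepsilon$ |
| UNIS with quotas | negative type | sets $l$ quotas | $1-\frac{6l}{k}$ | $1-\Omega(\frac lk)$, with any central step |

## 2 Union-Only Subset Selection

### 2.1 Problem Formulation

Let $\mathcal U$ be a set of $n$ numbered items with qualities $q\ge0$ and distances $d$. For $2\le k\le n$, let $\mathcal O$ be a $k$-subset maximizing

$$F(S)=\sum_{u\in S}q(u)+\sum_{\{u,v\}\subseteq S}d(u,v).$$

This is the objective of MUSS, with the trade-off parameter absorbed into $q$ and $d$.

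The distance has *negative type* if $d(u,v)=\|y_u-y_v\|^2$ for some vectors $y_u$. Euclidean, $\ell_1$, cosine and Jaccard distances all have this property [Cevallos et al., 2017]. Our algorithms never compute these vectors.

Following Gollapudi and Sharma [2009], we fold quality into distance. Put $w(u,u)=0$ and

$$w(u,v)=d(u,v)+\frac{q(u)+q(v)}{k-1}\quad(u\ne v).$$

For a set $A$, write

$$w(u,A)=\sum_{v\in A}w(u,v),\qquad W(A)=\sum_{\{u,v\}\subseteq A}w(u,v),\qquad V(A)=\frac{W(A)}{|A|},$$

with $V(\emptyset)=0$. Let $\delta$ be the average of $w$ over the pairs in $\mathcal O$. Then

$$F(S)=W(S)=kV(S)\ \text{ if }|S|=k,\qquad V(\mathcal O)=(k-1)\delta/2. \tag{1}$$

**Schemes.** The items are split into parts $T_1,\dots,T_l$, with $l\ge2$. A *random partition* assigns each item to a part independently and uniformly. Machine $i$ sees the numbers, qualities and mutual distances of its own items, and their coordinates if the data are Euclidean. Our impossibility results allow shared randomness and unlimited computation.

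- In a *one-round scheme of size $s$*, each machine sends at most $s$ of its items, with any side information. A coordinator outputs at most $k$ of the items sent.
- In a *union-only scheme*, $k=lk'$. Machine $i$ returns $\min\{k',|T_i|\}$ of its items, and the output is the union.

If our algorithms or a union-only scheme select fewer than $k$ items, the output is *completed* with the lowest-numbered unselected items. For a union-only scheme with a random partition and $n\ge2k$, this happens with probability at most $le^{-n/(8l)}$, by a Chernoff bound.

For $k=lk'$ and $N\sim\mathrm{Bin}(k,1/l)$, define

$$\varepsilon=\frac{\mathbb E\,(k'-N)_+}{k'}=\Big(1-\frac1l\Big)\Pr[N=k']\le\sqrt{\frac{1-1/l}{2\pi k'}}. \tag{2}$$

The middle equality is de Moivre's formula for the mean deviation. The inequality follows from Stirling's formula, and it is tight up to a factor $1+O(1/k')$.

### 2.2 Selection by Union

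**Step 1.** Partition the items at random.

**Step 2.** Select $k'$ items in each part. For negative-type distances, use Algorithm 1. For a general metric and even $k'$, take the endpoints of a $w$-heaviest matching with $k'/2$ edges. A part with fewer than $k'$ items returns all of them.

**Step 3.** Output the union.

We call this method UNIS.

> **Algorithm 1: $\mathrm{Swap}(T,j)$**
>
> 1. If $|T|\le j$, return $T$. Otherwise let $S$ be any $j$-subset of $T$.
> 2. Repeat $\lceil 2j\ln j\rceil$ times. Let $a\in S$ minimize $w(a,S)$, and let $b\in T\setminus S$ maximize $w(b,S)$. Replace $a$ by $b$ if this increases $W(S)$.
> 3. Return $S$.

**UNIS with quotas.** This variant is for negative-type distances and does not require $l$ to divide $k$. Machine $i$ computes $S_{i,j}=\mathrm{Swap}(T_i,j)$ for $1\le j\le\min\{|T_i|,\lceil2k/l\rceil\}$, and sets $S_{i,0}=\emptyset$. It reports these sets with their values $v_i(j)=V(S_{i,j})$. The coordinator chooses quotas $j_i$ with $\sum_i j_i\le k$ that maximize $\sum_i v_i(j_i)$. It outputs $\bigcup_iS_{i,j_i}$, completed if necessary. It evaluates no distance.

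**Computational complexity.** Maintaining the sums $w(u,S)$ makes each round of Algorithm 1 cost $O(|T|)$. For negative-type distances, UNIS therefore uses $O(nk'\log k')$ distance evaluations and other operations, spread over the $l$ machines. For $l\le k$, the quota variant uses $O(n(k/l)^2\log(2k/l))$, plus $O(k^2)$ arithmetic operations for a knapsack dynamic program.

### 2.3 Theoretical Properties

We first state four lemmas. Lemmas 1, 2 and 4 adapt known facts, credited in Appendix A. All proofs are in Appendix B.

**Lemma 1.** *If $d$ has negative type, then $V(A\cup B)\ge V(A)+V(B)$ for disjoint $A,B$. In particular, $V$ is monotone.*

**Lemma 2.** *If $d$ has negative type and $j\ge5$, then for every $R\subseteq T$ with $|R|\le j$,*

$$V(\mathrm{Swap}(T,j))\ge\frac{j-5}{j-1}\,V(R).$$

**Lemma 3.** *For a random partition, let $N_i=|\mathcal O\cap T_i|$. Fix a positive integer $c$, and let $R_i$ be a uniformly random subset of $\mathcal O\cap T_i$ of size $\min\{N_i,c\}$. Conditionally on $N_1,\dots,N_l$:*

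- *the expectation of $V(R_i)$ is at least $(|R_i|-1)\delta/2$;*
- *the expected weight of a heaviest matching in $R_i$ is at least $\lfloor|R_i|/2\rfloor\delta$.*

**Lemma 4.** *Let $d$ be a metric. For disjoint pairs $e,e'$, the four $w$-distances between $e$ and $e'$ sum to at least $2\max\{w(e),w(e')\}$. Hence, for even $k$, a $k$-set $S$ that contains a matching $M$ satisfies $F(S)\ge\frac k2\,w(M)$.*

Our main result determines the cost of removing the final selection.

**Theorem 5.** *Let $k=lk'$.*

*(a) For every negative-type distance, UNIS satisfies*

$$\mathbb E\,F(S)\ge\Big(1-\varepsilon-\frac5{k'}\Big)F(\mathcal O).$$

*(b) No union-only scheme has a ratio above $1-\varepsilon$ on Euclidean instances. This holds for every partitioning rule that does not look at the qualities, including any clustering of the points.*

**Corollary 6.** *Let $0<\gamma<1$ and $k\ge1+4/\gamma$. For every negative-type distance, a $k$-set with $\mathbb E\,F(S)\ge(1-\gamma)F(\mathcal O)$ can be found with $O(n\gamma^{-2}\log(2/\gamma))$ distance evaluations and other operations.*

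Next we allow a final selection.

**Theorem 7.** *Suppose the partition is random.*

*(a) For every negative-type distance, UNIS with quotas satisfies $\mathbb E\,F(S)\ge(1-6l/k)F(\mathcal O)$.*

*(b) For every $k\ge8$, $l\ge2$ and $s$, and every one-round scheme of size $s$, there is a Euclidean instance on which*

$$\mathbb E\,F(S)\le\big(1-2^{-21}\min\{1,l/k\}\big)F(\mathcal O).$$

Thus a one-round ratio of $1-o(1)$ is possible exactly when $l=o(k)$. When $l$ divides $k$, that is also exactly when UNIS has ratio $1-o(1)$.

Finally, we drop the negative-type assumption.

**Theorem 8.** *Let $k=lk'$, and suppose the partition is random.*

*(a) For every metric and even $k'$, UNIS satisfies $\mathbb E\,F(S)\ge\frac12(1-\varepsilon-1/k')F(\mathcal O)$.*

*(b) For $k'=2$, each part returns its farthest pair under $w$, and $\mathbb E\,F(S)\ge\frac12(1-9e^{-4})F(\mathcal O)\ge0.41\,F(\mathcal O)$.*

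*(c) No union-only scheme has a ratio above $\frac12+\frac1{2l}$ on general metrics.*

### 2.4 Discussion

**What the final selection contributes.** For negative-type distances there are two losses. The larger one, of order $\sqrt{l/k}$, arises because parts hold unequal shares of $\mathcal O$. Adjustable quotas remove it. The smaller one, of order $l/k$, arises because a part does not know the rest of the solution. No final selection removes it.

In general metrics, machines can settle on different, equally good local solutions whose union is worth half as much. This causes the factor $1/2$. Under the planted clique assumption, centralized polynomial-time algorithms cannot beat $1/2$ either [Borodin et al., 2017].

**Clustering with small $k'$.** When $k'\ll k$, clustering can be much worse than random partitioning, even with a final selection.

Let $k$ be even and $l\ge3$. On a line, place $k$ items of quality zero at each of $-1$ and $1$. Place $k$ items of quality $\eta$ at each of $l-2$ distinct points within $\eta$ of the origin. The optimal clustering into $l$ clusters has radius zero.

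The MUSS pool contains at most $2k'$ items at $\pm1$, even after the $k$ highest-quality items are added. Since $|x-y|\le|x|+|y|$, every $k$-subset of the pool has value at most $2k'k+O(k^2\eta)$. The optimum is at least $k^2/2$. As $\eta\to0$, the ratio is therefore at most $4k'/k$.

**Parameter values.** For $k=500$ and $k'=50$, UNIS uses $l=10$ parts and guarantees $0.84$ of the optimum in Euclidean space. With quotas it guarantees $0.88$.

**Scope.** The earlier bounds in Table 1 allow any number of parts, whereas a union-only scheme has $l=k/k'$. We assume additive quality, as MUSS does, while the $1/31$ bound also covers submodular quality. Unlike MUSS, UNIS reads every item. We report no experiments.

## 3 Conclusion

With random partitioning and $l=o(k)$, the final selection can be removed at vanishing cost for negative-type distances. We determined this cost to first order, and the cost that remains with any final selection up to a constant factor. In general metrics, a plain union approaches the ratio $1/2$.

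Two quantities remain open: the sharp constant in Theorem 7, and the exact ratio of the farthest-pair rule, which for large $l$ lies between $0.41$ and $1/2+o(1)$.

## A Related Work

### A.1 Centralized Selection

**General metrics.** Hassin et al. [1997] obtain ratio $1/2$ from a heavy matching, and Lemma 4 is their argument. Borodin et al. [2017] obtain $1/2$ with submodular quality. Zadicario and Milo [2026] use sampling to reach $1/2-\gamma$ with $O(n\log k\log(1/\gamma))$ evaluations of the set function.

**Negative type.** Cevallos et al. [2016] gave the first approximation scheme. Their local search [2017] achieves $1-5/k$ in time $O(nk^2\log k)$, also under matroid constraints. Lemma 1 is equivalent to an inequality in their Lemma 5. Lemma 2 is their local search bound, reproved for a cheaper swap step.

### A.2 Distributed Selection

**Composable core-sets** for diversity were introduced by Indyk et al. [2014] and improved by Aghamolaei et al. [2015]. Zadeh et al. [2017] use random partitions, and raise their $1/4$ to $8/25$ by replicating items. Ceccarello et al. [2017] obtain $(1-\gamma)$-accurate core-sets whose size is exponential in the doubling dimension. Theorem 7(b) shows that some dependence on the data is unavoidable when $l$ is much larger than $\gamma k$.

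**Small core-sets.** For monotone submodular objectives, Mirrokni and Zadimoghaddam [2015] show that randomized core-sets of size $k'<k$ have ratio $\Theta(\sqrt{k'/k})$. Our guarantees do not decay with $k'/k$.

**Borrowed ideas.** Splitting a problem at random and concatenating the solutions is used for resource allocation by Narayanan et al. [2021]. The instance in Theorem 7(b) hides the optimum by the secret sharing of Shamir [1979].

## B Proofs of Lemmas and Theorems

### B.1 Proof of Lemma 1

Let $x_u=\big(y_u,\sqrt{q(u)/(k-1)}\;e_u\big)$, where the $e_u$ are orthonormal. Then $w(u,v)=\|x_u-x_v\|^2$. For nonempty $A$ with centroid $m_A$, expanding the squares gives

$$V(A)=\sum_{u\in A}\|x_u-m_A\|^2=\min_z\sum_{u\in A}\|x_u-z\|^2, \tag{3}$$

$$w(u,A)=|A|\,\|x_u-m_A\|^2+V(A). \tag{4}$$

Taking $z=m_{A\cup B}$ in (3), for both $A$ and $B$, proves the inequality. Monotonicity follows because $V\ge0$. ∎

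### B.2 Proof of Lemma 2

If $|T|\le j$, the claim follows from monotonicity. Otherwise, let $S^*$ be a $j$-subset of $T$ with the largest value $V^*$. By monotonicity, $V^*\ge V(R)$. Put $V_\infty=\frac{j-2}{j+2}V^*$.

Consider a round in which the current set $S$ has centroid $m$ and value $V<V_\infty$. Put $\alpha=\|x_a-m\|^2$ and $\beta=\|x_b-m\|^2$. By (4), $a$ is the member of $S$ closest to $m$, and $b$ is the non-member farthest from $m$. So $\alpha\le V/j$, and by (3),

$$V^*\le\sum_{u\in S^*}\|x_u-m\|^2\le V+|S^*\setminus S|\,(\beta-\alpha).$$

Hence $\beta-\alpha\ge(V^*-V)/j$.

The swap moves the centroid by $(x_b-x_a)/j$, and $\|x_b-x_a\|^2\le2\alpha+2\beta$. The swapped set therefore has value

$$V+\beta-\alpha-\frac{\|x_b-x_a\|^2}{j}\ \ge\ V+\Big(1-\frac2j\Big)(\beta-\alpha)-\frac{4\alpha}{j}\ \ge\ V+\frac{j+2}{j^2}(V_\infty-V).$$

So each such round multiplies the gap $V_\infty-V$ by at most $1-1/j$. The value never decreases, so it ends at or above $(1-j^{-2})V_\infty$. Finally,

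$$(1-j^{-2})\frac{(j-1)(j-2)}{j+2}\ge j-5+\frac{12}{j+2}-\frac1j\ge j-5. \qquad ∎$$

### B.3 Proof of Lemma 3

Given the counts, $R_i$ is a uniformly random subset of $\mathcal O$ of its size. A random pair in it thus has expected weight $\delta$. If $|R_i|=j\ge1$, then $\mathbb E\,V(R_i)=\binom j2\delta/j=(j-1)\delta/2$. The case $j=0$ is trivial. A uniformly random matching with $\lfloor j/2\rfloor$ edges has expected weight $\lfloor j/2\rfloor\delta$. ∎

### B.4 Proof of Lemma 4

The function $w$ inherits the triangle inequality from $d$. For $e=\{a,b\}$ and each $z\in e'$, we have $w(a,z)+w(z,b)\ge w(e)$. Summing over $z$, and then exchanging the roles of $e$ and $e'$, gives the first claim.

For the second, extend $M$ to a perfect matching $M'$ of $S$. Any two edges $e,e'$ of $M'$ contribute at least $w(e)+w(e')$ through their four cross distances. Hence $W(S)\ge w(M')+(k/2-1)\,w(M')\ge\frac k2w(M)$. ∎

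### B.5 Proof of Theorem 5

**(a)** We may assume $1-\varepsilon-5/k'>0$, so that $k'>5$. Take $R_i$ from Lemma 3 with $c=k'$. Since $N_i\sim\mathrm{Bin}(k,1/l)$, we have $\mathbb E|R_i|=k'(1-\varepsilon)$. Let $S_i$ be the output of part $i$. Lemmas 2 and 3 give

$$\mathbb E\,V(S_i)\ge\Big(1-\frac4{k'-1}\Big)\big(k'(1-\varepsilon)-1\big)\frac\delta2\ge\big(k'(1-\varepsilon)-5\big)\frac\delta2 .$$

By Lemma 1, which also covers completion,

$$\mathbb E\,V(S)\ge\sum_i\mathbb E\,V(S_i)\ge\Big(1-\varepsilon-\frac5{k'}\Big)\frac{lk'\delta}2. \tag{5}$$

Since $lk'=k$, the claim follows from (1).

**(b)** Take any $n$ points of diameter at most $1/n$. Give quality $1$ to a uniformly random $k$-subset $H$, and quality $0$ to the rest. The optimum is at least $k$, and $F(S)\le|S\cap H|+k^2/n$.

The partition is independent of $H$, so we may condition on it. Let $p_i=|T_i|/n$. Part $i$ returns at most $\min\{|H\cap T_i|,k'\}$ items of $H$. Completion uses only the first $k$ items, so it adds at most $k^2/n$ items of $H$ in expectation.

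Sampling $k$ items with and without replacement can be coupled to agree except with probability $k^2/n$. Therefore

$$\mathbb E\,F(S)\le\sum_i\varphi(p_i)+O(k^3/n),\qquad\varphi(p)=\mathbb E\min\{\mathrm{Bin}(k,p),k'\}.$$

The derivative $\varphi'(p)=k\Pr[\mathrm{Bin}(k-1,p)<k']$ is nonincreasing, so $\varphi$ is concave. The sum is thus at most $l\varphi(1/l)=k(1-\varepsilon)$. Some fixed $H$ does no better than this average. Let $n\to\infty$. ∎

### B.6 Proof of Corollary 6

Let $\kappa=\lceil12/\gamma^2\rceil$. If $k<2\kappa$, run $\mathrm{Swap}(\mathcal U,k)$. By Lemma 2, its ratio is at least $1-4/(k-1)\ge1-\gamma$.

Otherwise put $l=\lfloor k/\kappa\rfloor$ and $k'=\lfloor k/l\rfloor\in[\kappa,2\kappa]$. Run UNIS with these parameters and complete the output to $k$ items. Now $N_i\sim\mathrm{Bin}(k,1/l)$ stochastically dominates $\mathrm{Bin}(lk',1/l)$. So (5) still holds, with $\varepsilon$ defined from $lk'$ in place of $k$. Since $lk'\ge(1-1/k')k$, the ratio is at least

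$$1-\frac1{\sqrt{2\pi k'}}-\frac6{k'}\ge1-\gamma .$$

In both cases the cost is $O(n\kappa\log\kappa)$. ∎

### B.7 Proof of Theorem 7

**(a)** We may assume $6l<k$. Put $\mu=k/l$ and $c=\lceil2\mu\rceil$. The quotas $j_i=\min\{N_i,c\}$ are feasible, because $\sum_iN_i=k$. Lemmas 2 and 3 give

$$\mathbb E[v_i(j_i)\mid N_i]\ge(j_i-5)\delta/2,$$

which is trivial when $j_i<5$. The inequality $(x-\mu)_+\le x^2/(4\mu)$, applied to $x=N_i-\mu$, gives

$$\mathbb E\,j_i\ge\mu-\mathbb E(N_i-2\mu)_+\ge\mu-\frac{\operatorname{Var}N_i}{4\mu}\ge\mu-\frac14 .$$

The coordinator's quotas have a total value at least that of these quotas. By Lemma 1, $\mathbb E\,V(S)\ge(k-6l)\delta/2$. Now apply (1).

**(b)** The instance contains high-quality *anchors* that determine which other items are best. Most machines see too few anchors to identify those items.

*Parameters.* Put

$$a=\min\{\lfloor l/2\rfloor,\lfloor k/8\rfloor\},\qquad J=4\Big\lfloor\frac k{8a}\Big\rfloor,\qquad h=\frac{3J}4,\qquad b=k-aJ,\qquad\eta=\frac1{256J}.$$

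Then $k/4\le aJ\le k/2$ and $b\ge k/2$. Also $a\ge\min\{l,k\}/16$, so

$$1/J\ge2a/k\ge\min\{1,l/k\}/8. \tag{6}$$

Choose a prime $P>\max\{J,12ls/b\}$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_P$ of degree less than $h$, and draw $f^*$ uniformly from $\mathcal P$.

*Instance.* Take orthonormal vectors $e_{j,z}$ for $j\in[J]$, $z\in\mathbb F_P$, and $g_{f,t}$ for $f\in\mathcal P$, $t\in[b]$. There are two kinds of items, numbered independently of $f^*$.

- For each $j\in[J]$, there are $a$ *anchors of type $j$*. They lie at $-e_{j,f^*(j)}$ and have quality $2k$.
- For each $f\in\mathcal P$ and $t\in[b]$, there is a *candidate* $(f,t)$. It lies at $g_{f,t}+\eta\sum_je_{j,f(j)}$ and has quality $0$. We call it *correct* if $f=f^*$.

All distances are at most $2$, so $F(\mathcal O)\le2k^2$. Two correct candidates are at distance $\sqrt2$. Any two candidates are at distance at most $\sqrt{2+2J\eta^2}\le\sqrt2+J\eta^2$.

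The squared distance from $(f,t)$ to an anchor of type $j$ is

$$2+J\eta^2+2\eta\cdot\mathbf 1[f(j)=f^*(j)].$$

Agreement at $j$ therefore increases this distance by at least $\eta/2$. Two distinct polynomials in $\mathcal P$ disagree at more than $J/4$ of the points $1,\dots,J$. So the total distance from an incorrect candidate to the anchors is smaller than that from a correct one by at least

$$\frac{aJ}4\cdot\frac\eta2\ge\frac{k\eta}{32}. \tag{7}$$

*Few correct candidates are sent.* Call a machine *informed* if it holds anchors of at least $h$ types.

Fix a correct candidate. Its machine holds each type with probability at most $a/l\le1/2$. By Markov's inequality, that machine is informed with probability at most $2/3$. Informed machines thus hold at most $2b/3$ correct candidates in expectation.

Now condition on the partition and on the scheme's randomness. The view of an uninformed machine depends on $f^*$ only through fewer than $h$ of its values. Given that view, $f^*$ is uniform over at least $P$ polynomials. Each candidate that the machine sends is therefore correct with probability at most $1/P$.

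Let $Z$ be the number of correct candidates sent. Combining the two cases,

$$\mathbb E\,Z\le\frac{2b}3+\frac{ls}P\le\frac{3b}4 .$$

*The loss.* Let $S$ be the output. Replacing a candidate by a missing anchor gains $2k$ in quality and loses at most $2(k-1)$ in distance. Make such replacements while $S$ has more than $b$ candidates, which is possible because $|S|\le k$. Then add any remaining anchors, and add incorrect candidates until there are $b$ candidates.

The resulting $k$-set $S'$ has $F(S')\ge F(S)$. It contains all the anchors and at least $b-Z$ incorrect candidates. Compare it with the set of all anchors and all $b$ correct candidates. By (7),

$$F(\mathcal O)-F(S)\ge(b-Z)\frac{k\eta}{32}-\binom b2J\eta^2 .$$

Since $\mathbb E(b-Z)\ge b/4\ge k/8$,

$$\mathbb E\big[F(\mathcal O)-F(S)\big]\ge\frac{k^2\eta}{256}-\frac{k^2J\eta^2}2=\frac{k^2}{2^{17}J}.$$

Some fixed $f^*$ has at least this expected loss. Dividing by $F(\mathcal O)\le2k^2$ and using (6) finishes the proof. ∎

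### B.8 Proof of Theorem 8

**(a)** Apply Lemma 3 with $c=k'$. The output of part $i$ contains a matching of expected weight at least

$$\mathbb E\lfloor|R_i|/2\rfloor\,\delta\ge\big(k'(1-\varepsilon)-1\big)\delta/2 .$$

These matchings are disjoint. Lemma 4 gives

$$\mathbb E\,F(S)\ge\frac{k^2\delta}4\Big(1-\varepsilon-\frac1{k'}\Big).$$

The claim follows from $F(\mathcal O)=\binom k2\delta\le k^2\delta/2$.

**(b)** Here $k=2l$. Split the output into pairs $e_1,\dots,e_l$, so that $e_i$ is the farthest pair of $T_i$ whenever $|T_i|\ge2$. By Lemma 3, if $N_i\ge2$, then $w(e_i)$ has conditional expectation at least $\delta$ given the counts.

Put $p=1/l$. Using $\ln(1-x)\le-2x/(2-x)$, we get

$$\Pr[N_i\le1]\le3(1-p)^{k-1}\le3e^{-2}<\tfrac12 .$$

For $i\ne j$, the same inequality gives

$$\Pr[N_i\le1,\,N_j\le1]=(1-2p)^k+2kp(1-2p)^{k-1}+k(k-1)p^2(1-2p)^{k-2}\le9(1-2p)^{k-2}\le9e^{-4}.$$

Let $\theta=1-9e^{-4}$. By Lemma 4, the four distances between $e_i$ and $e_j$ have expected sum at least $2\theta\delta$. Also $\mathbb E\,w(e_i)\ge\delta/2$. Hence

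$$\mathbb E\,F(S)\ge l(l-1)\theta\delta+\frac{l\delta}2\ge\frac\theta2\,l(2l-1)\delta=\frac\theta2F(\mathcal O).$$

**(c)** Give each of $n\ge kJ$ items an independent uniform hidden label in $[J]$. All qualities are zero. Distinct items are at distance $2$ if their labels agree, and at distance $1$ otherwise. This is a metric. Some label occurs at least $k$ times, so $F(\mathcal O)=2\binom k2$.

A machine sees only which of its own items share a label. Apply an independent uniform permutation of $[J]$ to the labels in each part. This changes neither the distribution of the labels nor any machine's view. Two items returned by different machines therefore share a label with probability $1/J$.

The probability of completion tends to zero as $n\to\infty$, so

$$\mathbb E\,F(S)\le\binom k2\Big(1+\frac1J\Big)+l\binom{k'}2+o(1).$$

Some fixed labelling does no better than this average. Letting $n\to\infty$ and then $J\to\infty$, the ratio is at most

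$$\frac12+\frac{k'-1}{2(k-1)}\le\frac12+\frac1{2l}. \qquad ∎$$
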